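\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R^{\mathrm{sad}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}

\title{\textbf{Saddle Rank}:\\The Cost of Preserving Convex-Concave Structure\\in Separable Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle networks approximate a function \(f(x,y)\), convex in \(x\) and concave in \(y\), by a sum of products \(e_i(x)a_i(y)\) having the same geometry. We ask how many additional products are needed to keep this geometry.
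For Lipschitz targets with \(x,y\in[-1,1]^d\) and uniform accuracy \(\eps\), we prove that the worst-case number of products is \(\eps^{-d(d+1)/(d+2)+o(1)}\) when the sum must be convex-concave. Without this requirement, it is \(\eps^{-d/2+o(1)}\) for \(d\le4\) and \(\eps^{-d(d-1)/(d+2)+o(1)}\) for \(d\ge4\).
Preserving the structure therefore costs a power of \(1/\eps\) in every dimension.
We also show that \(O(\eps^{-d/2})\) unconstrained products give root-mean-square error \(\eps\) under any product distribution, and that this order is optimal.
\end{abstract}

\section{Introduction}

Suppose that the payoff of a zero-sum problem
\[
\min_x\max_y f(x,y)
\]
is replaced by a surrogate \(g\). If \(\|f-g\|_\infty\le\eps\), every duality gap computed for \(g\) is valid for \(f\) up to \(2\eps\). If \(g\) is convex in \(x\) and concave in \(y\), this gap can be computed by convex optimization. A useful surrogate should thus be both uniformly accurate and convex-concave.

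The saddle networks of Warin \cite{Warin} are separable surrogates,
\begin{equation}\label{eq:sep}
g(x,y)=\sum_{i=1}^N e_i(x)a_i(y),
\end{equation}
in which sign and curvature constraints make each product convex-concave. A similar rule defines an atom of disciplined saddle programming \cite{DSP}. Warin proves an approximation theorem in dimension one under a Monge condition, by an interpolation that uses \(O(1/\eps)\) products for a Lipschitz target. In dimension five, the effect of \(N\) is studied numerically. Other structure-preserving models replace \eqref{eq:sep} by an inner optimization problem, such as a conic program \cite{JN} or a finite game \cite{Ortiz}.

Without shape constraints, approximation by sums \eqref{eq:sep} is the classical problem of bilinear approximation. Its rates are known for many smoothness classes \cite{Temlyakov,BT}. Lipschitz continuity alone gives \(N=O(\eps^{-d})\) when \(x\) and \(y\) each have \(d\) coordinates. For functions of one variable, it is also known that higher-order shape constraints can slow down approximation from subspaces \cite{KL}. To our knowledge, sharp rates for convex-concave functions have not been obtained, either with or without a constraint on the approximant.

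This raises a question that does not depend on a particular sign rule: \emph{does a separable approximation need more products when it is required to be convex-concave?} We place the requirement on the sum only. Our lower bound therefore covers every way of enforcing the geometry in \eqref{eq:sep}.

We obtain three results. First, we determine the worst-case exponent of \(N\) for convex-concave approximants, in every dimension. Second, we determine the exponent for unconstrained approximants. It is always strictly smaller, and its formula changes at \(d=4\). Finally, we prove a sharp mean-square rate that holds for all product distributions. The common tool is an integral bound on the mixed derivatives of a convex-concave function.

\section{Theory: Rank and Saddle Rank}

We fix \(d\ge1\) and \(X=Y=[-1,1]^d\). Let \(\mathcal S_d\) be the set of functions on \(X\times Y\) that are convex in \(x\), concave in \(y\), and \(1\)-Lipschitz for the \(\ell^1\) norm. It contains
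\[
q(x,y)=\tfrac12\bigl(|x|^2-|y|^2\bigr).
\]
The letters \(c,C\) denote positive constants depending only on \(d\), and on any parameter shown as a subscript. All terms \(o(1)\) refer to \(\eps\to0\) with \(d\) fixed.

\begin{definition}
The rank of \(g\) is the least \(N\) for which \eqref{eq:sep} holds with continuous factors. The \(\eps\)-rank and the \(\eps\)-saddle rank of \(f\) are
\begin{align*}
R(f,\eps)&=\min\{\rank g:\ \|f-g\|_\infty\le\eps\},\\
\Rs(f,\eps)&=\min\{\rank g:\ \|f-g\|_\infty\le\eps,\ g\text{ is convex-concave on }X\times Y\}.
\end{align*}
\end{definition}

\begin{theorem}[Structure-preserving approximation]\label{thm:sad}
For every \(d\ge1\),
\[
\sup_{f\in\mathcal S_d}\Rs(f,\eps)=\eps^{-\alpha_d+o(1)},
\qquad
\alpha_d=\frac{d(d+1)}{d+2}.
\]
The upper bound is achieved by \(C\)-Lipschitz approximants. The lower bound is achieved by targets \(q+w\), where \(w\) is smooth and compactly supported in the interior of \(X\times Y\).
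\end{theorem}

\begin{theorem}[Unconstrained approximation]\label{thm:free}
For every \(d\ge1\),
\[
\sup_{f\in\mathcal S_d}R(f,\eps)=\eps^{-\beta_d+o(1)},
\qquad
\beta_d=\max\Bigl\{\frac d2,\ \frac{d(d-1)}{d+2}\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Mean-square approximation under any product distribution]\label{thm:mse}
For all \(f\in\mathcal S_d\), all probability measures \(\mu\) on \(X\) and \(\nu\) on \(Y\), and all \(N\ge1\),
\[
\inf_{\rank g\le N}\|f-g\|_{L^2(\mu\otimes\nu)}\le CN^{-2/d}.
\]
When \(\mu\) and \(\nu\) are uniform, the supremum of the left side over \(\mathcal S_d\) is at least \(cN^{-2/d}\).
\end{theorem}

The three theorems are proved in the appendix.

\begin{remark}
The exponent \(\alpha_d\) comes from a balance between two costs. After smoothing, the domain is covered by cells adapted to the curvature of \(f\). The cells whose thickness is at least \(\delta\) in \(x\), or at least \(\delta\) in \(y\), can share about \(\delta^{-d}\) products. There are at most \(C\eps^{-d-1}\delta^2\) other cells, and they are treated one at a time. The two costs agree for \(\delta=\eps^{(d+1)/(d+2)}\).
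\end{remark}

\begin{remark}
Theorem~\ref{thm:mse} depends on the curvatures having opposite signs. For \(d=1\), the convex function \(|x-y|=x+y-2\min(x,y)\) has singular values of order \(k^{-2}\). Its error under the uniform distribution is therefore of order \(N^{-3/2}\).
\end{remark}

Since \(\alpha_d>\beta_d\), the two ranks are polynomially separated. One target exhibits this separation at all small accuracies.

\begin{corollary}\label{cor:single}
There is \(f_*\in\mathcal S_d\) such that
\[
\Rs(f_*,\eps)=\eps^{-\alpha_d+o(1)},
\qquad
R(f_*,\eps)\le\eps^{-\beta_d+o(1)}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sad}, there are smooth compactly supported \(w_j\) with \(q+w_j\in\mathcal S_d\) and \(\Rs(q+w_j,2^{-j})\ge2^{j(\alpha_d-o(1))}\). They are uniformly bounded. Choose disjoint cubes \(z_j+s_j(X\times Y)\) in the interior of \(X\times Y\), with \(s_j=c/j^2\), and set
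\[
f_*(z)=q(z)+\sum_j s_j^2\,w_j\bigl((z-z_j)/s_j\bigr).
\]
Each partial sum is convex-concave, as its Hessian shows. It equals \(q\) near the boundary, so by monotonicity its partial derivatives lie in \([-1,1]\). The series converges uniformly, hence \(f_*\in\mathcal S_d\).

After rescaling, the restriction of \(f_*\) to the \(j\)-th cube is \(q+w_j\) plus an affine function, which has rank at most two. Thus
\[
\Rs(f_*,s_j^22^{-j})\ge\Rs(q+w_j,2^{-j})-2 .
\]
Monotonicity in \(\eps\) gives the lower bound. Theorems~\ref{thm:sad} and~\ref{thm:free} give the upper bounds.
\end{proof}

\section{Consequences for Saddle Network Architectures}

\subsection*{Two networks followed by an inner product}
Consider a model that computes \(N\) continuous features of \(x\) and \(N\) continuous features of \(y\), and returns their inner product. If its output is convex-concave, Corollary~\ref{cor:single} shows that its uniform error on \(f_*\) is at least \(N^{-1/\alpha_d-o(1)}\). This holds whatever the size of the two networks, and whether the geometry is obtained by construction, by a penalty or by a projection. The bilinear saddle class of order \(N\) in \cite{Warin} has rank at most \(2N+d+2\), so it is covered.

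Table~\ref{tab:exp} lists the exponents. For \(d=1\), the best worst-case uniform error with \(N\) products is \(N^{-3/2+o(1)}\) with the constraint and \(N^{-2+o(1)}\) without it.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
dimension \(d\) & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
uniform error, convex-concave sum & \(2/3\) & \(3/2\) & \(12/5\) & \(10/3\) & \(30/7\) & \(21/4\)\\
uniform error, arbitrary sum & \(1/2\) & \(1\) & \(3/2\) & \(2\) & \(20/7\) & \(15/4\)\\
\(L^2\) error, arbitrary sum & \(1/2\) & \(1\) & \(3/2\) & \(2\) & \(5/2\) & \(3\)\\
\bottomrule
\end{tabular}
\caption{Exponent of \(1/\eps\) in the worst-case number of products.}
\label{tab:exp}
\end{table}

\subsection*{Constraints on the sum and constraints on the terms}
The upper bound in Theorem~\ref{thm:sad} needs no Monge condition. Its approximants are convex-concave as sums, but their individual products need not be. The theorem thus identifies the best rate permitted by the separable form. It does not assert that the termwise sign rule of \cite{Warin} attains this rate.

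\section{Conclusion and perspectives}

Convex-concave geometry has two effects on separable approximation. As a property of the target, it lowers the exponent from the Lipschitz value \(d\) to \(\beta_d\). As a requirement on the approximant, it raises the exponent back to \(\alpha_d\).

We do not know whether preserving the structure also costs a power of \(1/\eps\) in mean square, which is the loss used for training in \cite{Warin}. It would also be useful to attain the exponent \(\alpha_d\) with a trainable parametrization that is convex-concave for all values of its parameters.

\appendix

\section{Appendix: Proofs of the theorems}

We write \(A[e]=e^\top Ae\), \(\cof A=(\det A)A^{-1}\), and \(\|\cdot\|_\HS\) for the Hilbert--Schmidt norm. Every \(f\in\mathcal S_d\) is extended to \(\R^{2d}\) by
\[
f(x,y)=\min_{x'\in X}\max_{y'\in Y}\bigl\{f(x',y')+|x-x'|_1-|y-y'|_1\bigr\}.
\]
The inner maximum is jointly convex in \((x,x')\) and concave in \(y\). Hence the extension is convex-concave, and it is \(1\)-Lipschitz. In the upper bounds we may assume \(f(0)=0\), at the cost of one product.

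\subsection{A Jacobian lemma}

The following lemma applies the area formula to a monotone map. The local integrability of the Jacobian minors of such maps is known \cite{AA}. We use the fact that the mixed derivatives enter the Jacobian through a positive quadratic term.

\begin{lemma}[Jacobian inequality]\label{lem:jac}
Let \(X',Y'\subset\R^d\) be convex bodies, and let \(g\) be smooth and convex-concave on \(X'\times Y'\). Let \(u\) on \(X'\) and \(v\) on \(Y'\) be smooth with positive definite Hessians. Assume that the gradients of \(g,u,v\) are bounded by \(K\), and put
\[
A=D^2u+D^2_{xx}g,\qquad B=D^2v-D^2_{yy}g,\qquad Z=D^2_{xy}g .
\]
Then
\begin{equation}\label{eq:jac}
\int_{X'\times Y'}\Bigl(\det A\,\det B+\tr\bigl(\cof(D^2u)\,Z\cof(D^2v)\,Z^\top\bigr)\Bigr)\le CK^{2d}.
\end{equation}
If \(X',Y'\) are axis-parallel cubes contained in \([-2,2]^d\), then also
\begin{equation}\label{eq:trace}
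\int_{X'\times Y'}\bigl(\tr A\,\tr B+\|Z\|_\HS^2\bigr)\le CK^2.
\end{equation}
\end{lemma}

\begin{proof}
The map \((\nabla u+\nabla_xg,\ \nabla v-\nabla_yg)\) has Jacobian matrix
\(\left(\begin{smallmatrix}A&Z\\-Z^\top&B\end{smallmatrix}\right)\),
whose symmetric part is positive definite. The map is therefore injective, and the integral of its Jacobian determinant is at most \(CK^{2d}\). This determinant equals
\[
\det A\,\det B\,\det\bigl(I+B^{-1/2}Z^\top A^{-1}ZB^{-1/2}\bigr)
\ge\det A\,\det B+\tr\bigl(\cof A\;Z\cof B\;Z^\top\bigr).
\]
For a unit vector \(e\), the number \((\cof A)[e]\) is the determinant of the form \(A\) restricted to \(e^\perp\). Hence \(\cof A\ge\cof D^2u\) and \(\cof B\ge\cof D^2v\), which proves \eqref{eq:jac}.

Now freeze all coordinates except \(x_i,y_j\). Inequality \eqref{eq:jac} in dimension one gives \(\int(A_{ii}B_{jj}+Z_{ij}^2)\,dx_i\,dy_j\le CK^2\). Integrating in the other coordinates and summing over \(i,j\) proves \eqref{eq:trace}.
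\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}

Fix a closed ball \(\mathbb B\) containing \(X\) in its interior. We use two classical results.
\begin{itemize}
\item If the probability measure \(\mu\) has a smooth positive density on \(\mathbb B\), there is \(u\in C^\infty(\mathbb B)\) with \(D^2u>0\) such that \(\nabla u\) is a diffeomorphism of \(\mathbb B\) carrying \(\mu\) to the uniform distribution (\cite{Caf}; \cite[Theorem 12.50]{Villani}). Thus \(\det D^2u\,dx=|\mathbb B|\,d\mu\).
\item If \(W\) and \(\psi\) are smooth on a convex body \(\Omega\) and \(D^2W>0\), the Brascamp--Lieb inequality \cite{BL} gives
\[
\inf_{t\in\R}\int_\Omega|\psi-t|^2e^{-W}\le\int_\Omega(D^2W)^{-1}[\nabla\psi]\,e^{-W}.
\]
\end{itemize}
The idea of applying this inequality to a transport potential is taken from \cite{DM}.

\begin{proof}
\textbf{Step 1: reduction.}
By mollification, we may assume that \(f\) is smooth. We may also assume that \(\mu,\nu\) have smooth positive densities on \(\mathbb B\). Indeed, take independent pairs \((\xi,\xi')\) and \((\eta,\eta')\), where \(\xi,\eta\) have laws \(\mu,\nu\), and \(\xi',\eta'\) have such densities and are arbitrarily close to \(\xi,\eta\) in mean square. If \(\sum e_i(\xi')a_i(\eta')\) approximates \(f(\xi',\eta')\), then
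\[
\sum_i\mathbb E[e_i(\xi')\mid\xi]\;\mathbb E[a_i(\eta')\mid\eta]
\]
approximates \(f(\xi,\eta)\), with an additional error of at most \(\|f(\xi,\eta)-f(\xi',\eta')\|_2\). Finally, square-integrable factors suffice, since continuous functions are dense in \(L^2\).

\medskip
\textbf{Step 2: a Poincar\'e inequality adapted to \(\mu\).}
Let \(u,v\) be the potentials associated with \(\mu,\nu\), let \(u^*\) be the Legendre transform of \(u\), and let \(0<\tau\le1\). As in \cite{Dudley}, choose at most \(C\tau^{-d/2}\) points \(p_i\in\mathbb B\) whose images under \(p\mapsto p+\nabla u^*(p)\) form a \(\sqrt\tau\)-net of the image of \(\mathbb B\). Let \(\ell_i\) be the tangent affine function to \(u^*\) at \(p_i\). For each \(p\in\mathbb B\), some \(i\) satisfies
\[
0\le u^*(p)-\ell_i(p)\le(p-p_i)\cdot\bigl(\nabla u^*(p)-\nabla u^*(p_i)\bigr)\le\tau .
\]
The convex sets \(\Omega_i=\{p\in\mathbb B:\ell_i(p)=\max_j\ell_j(p)\}\) partition \(\mathbb B\) up to null sets. On \(\Omega_i\), the function \(W=(u^*-\ell_i)/\tau\) takes values in \([0,1]\). Therefore
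\[
\inf_t\int_{\Omega_i}|\psi-t|^2\,dp\le3\tau\int_{\Omega_i}(D^2u^*)^{-1}[\nabla\psi]\,dp .
\]
Take \(\psi=\varphi\circ\nabla u^*\), substitute \(p=\nabla u(x)\), and sum over \(i\). Since \(D^2u^*(p)=D^2u(x)^{-1}\), we obtain
\begin{equation}\label{eq:poinc}
\|\varphi-P\varphi\|_{L^2(\mu)}^2\le3\tau\int(D^2u)^{-1}[\nabla\varphi]\,d\mu ,
\end{equation}
where \(P\) is the conditional expectation for the partition \(\{\nabla u^*(\Omega_i)\}\). Let \(P'\) be the analogous operator for \(\nu\), acting in \(y\).

\medskip
\textbf{Step 3: tensorization.}
For fixed \(y\), apply \eqref{eq:poinc} to \((I-P')f\). Then, for fixed \(x\), apply its analogue to each component of \((D^2u)^{-1/2}\nabla_xf\). With \(Z=D^2_{xy}f\), this gives
\[
\|(I-P)(I-P')f\|^2_{L^2(\mu\otimes\nu)}
\le9\tau^2\iint\tr\bigl((D^2u)^{-1}Z(D^2v)^{-1}Z^\top\bigr)\,d\mu\,d\nu
\le C\tau^2 .
\]
The last inequality is \eqref{eq:jac}, because \((D^2u)^{-1}d\mu=|\mathbb B|^{-1}\cof(D^2u)\,dx\), and likewise for \(v\). The approximant \(Pf+P'(I-P)f\) is a sum of at most \(C\tau^{-d/2}\) products. This proves the upper bound for \(N\ge C\). For smaller \(N\), a constant approximant suffices.

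\medskip
\textbf{Step 4: optimality.}
Let \(m\) be a power of two, and let \((H_{ij})\) be a Hadamard matrix of order \(n=m^d\). Split \(X\) into \(n\) equal cubes, and let \(\varphi_i\) be a fixed smooth bump rescaled to the \(i\)-th cube. For small \(c\),
\[
f=q+cm^{-2}\sum_{i,j}H_{ij}\varphi_i(x)\varphi_j(y)
\]
is convex-concave and equals \(q\) near the boundary, so \(f\in\mathcal S_d\). The kernel \(f-q\) has \(n\) equal nonzero singular values, and its \(L^2\) norm is of order \(m^{-2}\). Since \(q\) has rank two, any approximant of rank at most \(n/2-2\) has error at least \(cn^{-2/d}\).
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:sad}}

We smooth a partial conjugate of \(f\) by a logarithmic Laplace transform. The regularity of such transforms underlies the entropic barrier \cite{BE}, and the local norm used below is that of self-concordant convex-concave functions \cite{Nem}.

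\begin{proof}
\textbf{Step 1: smoothing.}
Let \(D=[-4,4]^d\), and let \(\eps\) be small. Define
\begin{align*}
\Gamma(w,y)&=\max_{x\in D}\{w\cdot x-f(x,y)\},\\
\Lambda(x,p)&=\eps\log\int_{D\times D}\exp\Bigl(\frac{x\cdot w+p\cdot y'-\Gamma(w,y')}{\eps}\Bigr)\,dw\,dy',\\
g(x,y)&=\min_{p\in\R^d}\{\Lambda(x,p)-p\cdot y\}.
\end{align*}
The function \(\Gamma\) is jointly convex and \(C\)-Lipschitz, and \(\Lambda\) is smooth with positive definite Hessian. For \(y\) in the interior of \(D\), the minimum is attained at a unique point. There, \(g\) is smooth and convex-concave.

Let \((x,y)\in[-3,3]^{2d}\). If \(-p\) is a supergradient of \(f(x,\cdot)\) at \(y\), then
\[
x\cdot w-\Gamma(w,y')+p\cdot(y'-y)\le f(x,y')+p\cdot(y'-y)\le f(x,y),
\]
so \(g\le f+C\eps\). Conversely, a subgradient \(w_0\in[-1,1]^d\) of \(f(\cdot,y)\) at \(x\) satisfies \(x\cdot w_0-\Gamma(w_0,y)=f(x,y)\). For any \(p\), restrict the integral to the cube of side \(\eps\) centered at \((w_0,y)\) and apply Jensen's inequality. The term \(p\cdot(y'-y)\) has mean zero, so \(g\ge f-C\eps\log(1/\eps)\). Thus
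\begin{equation}\label{eq:smooth}
|g-f|\le C\eps\log(1/\eps)\quad\text{on }[-3,3]^{2d}.
\end{equation}
By convexity and concavity, \(|g|+|\nabla g|\le C\) on \([-2,2]^{2d}\).

\medskip
\textbf{Step 2: local regularity.}
Put \(A=I+D^2_{xx}g\) and \(B=I-D^2_{yy}g\). Define
\[
|(e,e')|_z^2=\frac{A(z)[e]+B(z)[e']}{\eps},
\qquad
E(z,t)=\{z':|z'-z|_z<t\}.
\]
We claim that there is \(\rho\in(0,1/2)\), depending only on \(d\), such that for every \(z_0\in X\times Y\):
\begin{enumerate}
\item[(i)] \(\frac12A(z_0)\le A\le2A(z_0)\) and \(\frac12B(z_0)\le B\le2B(z_0)\) on \(E(z_0,\rho)\);
\item[(ii)] on \(E(z_0,\rho)\), the \(k\)-th derivative of \(g\), measured in the norm \(|\cdot|_{z_0}\), is at most \(C_k\);
\item[(iii)] \(\|A(z_0)\|,\|B(z_0)\|\le C/\eps\), so that \(|\cdot|_{z_0}\le C\eps^{-1}|\cdot|\).
\end{enumerate}

Let \(p_0\) be the minimizer at \(z_0=(x_0,y_0)\), so that \(\nabla_p\Lambda(x_0,p_0)=y_0\). By block Cholesky factorization, there is a change of variables
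\[
x=x_0+S\xi,\qquad p=p_0+S'\xi+\eps T^{-\top}\pi,
\]
with \(S,T\) invertible, that turns \(\eps^{-1}D^2\Lambda(x_0,p_0)\) into the identity. In these variables, \(\Lambda\) is its first-order Taylor polynomial plus \(\eps\Lambda_0\), where
\[
\Lambda_0(\xi,\pi)=\log\mathbb E\,e^{(\xi,\pi)\cdot V}
\]
and \(V\) is a centered log-concave random vector with identity covariance. Every such vector satisfies \(\mathbb E\,e^{c|V|}\le C\) \cite{Borell}. Also \(\Lambda_0\ge0\) by Jensen's inequality. Hence the \(k\)-th derivatives of \(\Lambda_0\) are bounded by \(C_k\) on a fixed ball.

Setting \(y=y_0+T\eta\), we find
\[
g=b(\xi,\eta)+\eps\gamma(\xi,\eta),
\qquad
\gamma(\xi,\eta)=\min_\pi\{\Lambda_0(\xi,\pi)-\pi\cdot\eta\},
\]
where \(b\) is affine in each of \(\xi\) and \(\eta\). We have \(\nabla\Lambda_0(0)=0\) and \(D^2\Lambda_0(0)=I\). The implicit function theorem, applied to \(\nabla_\pi\Lambda_0=\eta\), shows that the \(k\)-th derivatives of \(\gamma\) are bounded by \(C_k\) on a ball of fixed radius \(\rho\), and that \(D^2\gamma(0)=\operatorname{diag}(I,-I)\). After decreasing \(\rho\), both \(D^2_{\xi\xi}\gamma\) and \(-D^2_{\eta\eta}\gamma\) lie between \(I/2\) and \(2I\) on this ball.

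Since \(|(S\xi,T\eta)|_{z_0}\ge|(\xi,\eta)|\), this proves (i), and it proves (ii) for the term \(\eps\gamma\). The polynomial \(b=g-\eps\gamma\) has degree at most two and is bounded by \(C\) on \(E(z_0,\rho)\subset(-2,2)^{2d}\). So it satisfies (ii) as well. Finally, follow a top eigenvector of \(A(z_0)\) from \(z_0\) to the boundary of \(E(z_0,\rho)\). By (i), the directional derivative of \(g+q\) increases by at least \(\frac\rho2\sqrt{\eps\|A(z_0)\|}\). This derivative is bounded, which proves (iii) for \(A\). The argument for \(B\) is the same.

\medskip
\textbf{Step 3: partition of unity.}
We follow the usual construction for a slowly varying metric \cite[Section 1.4]{Hor}. Choose a maximal family of points \(z_a\in X\times Y\) such that the sets \(E(z_a,\rho/10)\) are disjoint. It is finite by (iii). By (i), if two ellipsoids of radius \(\rho\) centered in \(X\times Y\) meet, their norms agree within a factor two. Consequently the sets \(E(z_a,\rho/2)\) cover \(X\times Y\). By comparing volumes, each point lies in at most \(C\) of the sets \(E(z_a,\rho)\).

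Let \(\varphi_a\) be an affine copy of a fixed smooth cutoff, equal to one on \(E(z_a,\rho/2)\) and supported in \(E(z_a,\rho)\). Order the indices and set
\[
g_a=g\,\varphi_a\prod_{a'<a}(1-\varphi_{a'}).
\]
Then \(g=\sum_ag_a\) near \(X\times Y\). The \(k\)-th derivative of \(g_a\) is at most \(C_k\) in the norm \(|\cdot|_{z_a}\).

\medskip
\textbf{Step 4: counting the cells that are thin in both variables.}
Let \(\lambda=\eps^{-d/(d+2)}\). Let \(I_1\) be the set of indices with \(\|A(z_a)\|\le\lambda\). Let \(I_2\) consist of the remaining indices with \(\|B(z_a)\|\le\lambda\), and let \(I_3\) contain all others.

On \(E_*=\bigcup_{a\in I_3}E(z_a,\rho/10)\) we have \(\tr A\,\tr B\ge\lambda^2/4\). Apply Lemma~\ref{lem:jac} on \([-2,2]^{2d}\) with \(u=v=|\cdot|^2/2\). Inequality \eqref{eq:trace} gives \(|E_*|\le C\lambda^{-2}\). The ellipsoid \(E(z_a,\rho/10)\) has volume \(c\,\eps^d(\det A(z_a)\det B(z_a))^{-1/2}\). By (i), the Cauchy--Schwarz inequality and \eqref{eq:jac},
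\[
\eps^d\,|I_3|\le C\int_{E_*}\sqrt{\det A\,\det B}\le C|E_*|^{1/2}\le C/\lambda .
\]
Thus \(|I_3|\le C\eps^{-\alpha_d}\).

\medskip
\textbf{Step 5: separation of variables.}
Fix \(\theta>0\). Let \(h=\sum_{a\in I_1}g_a\) and \(K=\sqrt{\lambda/\eps}\), so that \(K^d=\eps^{-\alpha_d}\). The function \(h\) is supported in \((-2,2)^{2d}\). By (iii) and bounded overlap, its \(x\)-derivatives of order \(k\) have \(C^2\) norm at most \(C_k\eps^{-2}K^k\). Expand \(h\) in a \(2\pi\)-periodic Fourier series in \(x\), and keep the frequencies \(|m|\le K\eps^{-\theta}\). The result has rank at most \(C\eps^{-\alpha_d-d\theta}\). For every \(k>d\), its error in \(C^2\) is at most
\[
C_k\eps^{-2}\sum_{|m|>K\eps^{-\theta}}(K/|m|)^k\le C_k\eps^{-2}K^d\eps^{\theta(k-d)}.
\]
This decays faster than any prescribed power of \(\eps\) when \(k\) is large. The sum over \(I_2\) is treated in the same way, in the variable \(y\).

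For each \(a\in I_3\), use the coordinates
\[
(x,y)=z_a+\sqrt\eps\,\bigl(A(z_a)^{-1/2}\xi,\ B(z_a)^{-1/2}\eta\bigr).
\]
In these coordinates, \(g_a\) is supported in the unit ball and its \(k\)-th derivatives are bounded by \(C_k\). Truncate its Fourier series in \(\xi\) as above, with \(K=1\). Then multiply by a fixed cutoff in \(\xi\), equal to one on the unit ball and supported in \((-2,2)^d\). This gives an approximant of rank at most \(C\eps^{-d\theta}\), with \(C^2(\R^{2d})\) error smaller than any power of \(\eps\). Returning to \((x,y)\) and summing over \(I_3\) multiplies the error by at most \(C\eps^{-2-\alpha_d}\).

Hence, for \(\eps\le\eps_0(d,\theta)\), there is \(\tilde g\) of rank at most \(C\eps^{-\alpha_d-d\theta}\) with \(\|\tilde g-g\|_{C^2(X\times Y)}\le\eps^2\). The function \(\tilde g+\eps q\) is convex-concave and \(C\)-Lipschitz on \(X\times Y\). By \eqref{eq:smooth}, it is within \(C\eps\log(1/\eps)\) of \(f\). Since \(\theta\) is arbitrary, the upper bound follows.
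\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:free}}

We combine a change of density in the manner of Lewis \cite{Lewis} with a random projection, as in \cite{LS}. We use the following form of the Johnson--Lindenstrauss lemma \cite{JL}. Given \(2n\) Euclidean vectors of squared norm at most \(t\), and \(N\ge C\log n\), some linear map into \(\R^N\) preserves all their inner products within \(Ct\sqrt{(\log n)/N}\).

\begin{proof}
\textbf{Step 1: discretization.}
Take a regular grid of \(X=Y\) with mesh at most \(\eps\) and \(n\le C\eps^{-d}\) points. For \(d\le4\), let \(F\) be the \(n\times n\) matrix of values of \(f\). For \(d\ge5\), let \(F\) be the matrix of values of the \(C\)-Lipschitz convex-concave approximant from Theorem~\ref{thm:sad}, so that \(\rank F\le\eps^{-\alpha_d+o(1)}\).

For positive probability vectors \(\mu,\nu\), write the singular value decomposition
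\[
F_{ij}=\sum_{k\le\rank F}\sigma_k\,a_k(i)\,b_k(j),\qquad\sigma_1\ge\sigma_2\ge\dots>0,
\]
with \((a_k)\) orthonormal in \(L^2(\mu)\) and \((b_k)\) orthonormal in \(L^2(\nu)\). We have \(\sigma_1\le C\), and Theorem~\ref{thm:mse} gives \(\sum_{k>m}\sigma_k^2\le Cm^{-4/d}\). Hence, for all \(\mu,\nu\),
\begin{equation}\label{eq:sv}
\sigma_k\le Ck^{-1/2-2/d}.
\end{equation}

\medskip
\textbf{Step 2: choice of the distributions.}
Let \(p=\min\{1,2d/(d+4)\}\). Choose \(\mu,\nu\) to maximize \(\Sigma=\sum_k\sigma_k^p\) among probability vectors with all entries at least \(1/(2n)\).

Let \(F_i\in L^2(\nu)\) be the \(i\)-th row of \(F\). Then \(\Sigma=\tr W^{p/2}\), where \(W=\sum_i\mu_iF_i\otimes F_i\) is positive definite on the span of the rows. Therefore
\[
\frac{\partial\Sigma}{\partial\mu_i}=\frac p2\langle F_i,W^{p/2-1}F_i\rangle=\frac p2\,w_i,
\qquad
w_i:=\sum_k\sigma_k^p\,a_k(i)^2 .
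\]
Moving \(\mu\) toward the average of the uniform distribution and the point mass at \(i\) cannot increase \(\Sigma\). Since all \(w_j\) are nonnegative, it follows that \(w_i\le2\sum_j\mu_jw_j=2\Sigma\). In the same way, \(\sum_k\sigma_k^pb_k(j)^2\le2\Sigma\) for all \(j\).

\medskip
\textbf{Step 3: compression of the tail.}
Let \(N\ge C\log n\). We may assume \(N<\rank F\). The sum of the terms with \(k>N\) is the inner product of the vectors \((\sqrt{\sigma_k}\,a_k(i))_{k>N}\) and \((\sqrt{\sigma_k}\,b_k(j))_{k>N}\). Their squared norms are at most \(2\Sigma\sigma_{N+1}^{1-p}\). Keep the first \(N\) terms and project these vectors into \(\R^N\). This gives a matrix of rank at most \(2N\), with entrywise error at most
\[
C\,\Sigma\,\sigma_{N+1}^{1-p}\sqrt{(\log n)/N}.
\]
If \(d\le4\), then \eqref{eq:sv} gives \(\Sigma\le C\log n\), and the error is at most \(CN^{-2/d}(\log n)^{3/2}\). So \(N=\eps^{-d/2+o(1)}\) gives error \(\eps\).

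If \(d\ge5\), then \(p=1\) and \(\Sigma\le C(\rank F)^{1/2-2/d}\). In this case \(N=\eps^{-\beta_d+o(1)}\) suffices, because
\[
2+\alpha_d\Bigl(1-\frac4d\Bigr)=\frac{d(d-1)}{d+2}.
\]
Piecewise multilinear interpolation of the factors gives a function of rank at most \(2N\) within \(C\eps\) of \(f\).
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:sad} and~\ref{thm:free}}

The exponent \(d/2\) in Theorem~\ref{thm:free} follows from Theorem~\ref{thm:mse}. For the other two exponents, we build a target with a prescribed interaction on many thin cells. Testing an approximant on these cells produces a matrix with a large diagonal. When the approximant is convex-concave, Lemma~\ref{lem:jac} strongly limits its other entries.

\begin{proof}
\textbf{Step 1: plates.}
Fix an integer \(M\ge2\), and set
\[
Q=(-1,1)^d,\qquad L=M^d,\qquad\ell=M^{-2},\qquad\kappa=\frac1{4d},\qquad r=\frac{\kappa\ell}{L}.
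\]
Up to boundaries, \(Q\) splits into \(L^2\) cubes \(o_i+\ell Q\), with \(0\le i<L^2\). Write \(\xi=(\xi_1,\xi')\in\R\times\R^{d-1}\). For \(0\le i,j<L^2\) and \(u,s\in\{0,\dots,L-1\}^{d-1}\), define the affine map \(S_{i,j,u,s}(\xi)=o_i+\ell z\), where
\[
z'=\frac\kappa L(2u+\xi'),\qquad z_1=\frac{s\cdot z'}L+\frac\kappa{L^2}(2j+\xi_1).
\]
For \(d=1\), the primed variables and the indices \(u,s\) are absent. The map \(S_{i,j,u,s}\) sends \(Q\) into \(o_i+\frac\ell2Q\), and its linear part is
\begin{equation}\label{eq:lin}
\xi\mapsto\Bigl(\frac rL(\xi_1+s\cdot\xi'),\ r\xi'\Bigr).
\end{equation}
For fixed \(s\), the plates \(S_{i,j,u,s}(Q)\) are pairwise disjoint.

\medskip
\textbf{Step 2: cells.}
A word \(a\) of length \(k\) is a sequence of letters \((i_t,j_t,u_t,v_t)\), \(1\le t\le k\), with \(0\le i_t,j_t<L^2\) and \(u_t,v_t\in\{0,\dots,L-1\}^{d-1}\). Put \(u_0=v_0=0\), and define
\begin{align*}
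U_a&=S_{i_1,j_1,u_1,v_0}\circ\dots\circ S_{i_k,j_k,u_k,v_{k-1}},\\
V_a&=S_{j_1,i_1,v_1,u_0}\circ\dots\circ S_{j_k,i_k,v_k,u_{k-1}}.
\end{align*}
Thus the slope of a plate in \(x\) records the preceding position in \(y\), and conversely. The cell of \(a\) is \(U_a(Q)\times V_a(Q)\). Distinct one-letter extensions of \(a\) have disjoint cells, contained in the cell of \(a\). Hence all cells of a given length are disjoint.

By \eqref{eq:lin}, the linear part of \(U_a\) is
\[
D_m\xi=\bigl(\delta(\xi_1+m\cdot\xi'),\ r^k\xi'\bigr),
\qquad
\delta=(r/L)^k,\qquad m=\sum_{t=1}^kL^{k-t}v_{t-1}\in\mathbb Z^{d-1}.
\]
Its determinant is \(J=(r^d/L)^k\). Let \(\mathcal A\) be the set of words of length \(k\) with \(u_k=v_k=0\), so that
\[
|\mathcal A|=L^{(2d+2)k-2(d-1)}.
\]
Two words of \(\mathcal A\) with the same \(m\) have the same digits \(v_t\). If the words are distinct, consider the first \(t\) at which \((i_t,j_t,u_t)\) differs. By Step 1, their sets \(U_a(Q)\) are disjoint. The symmetric statement holds for \(V_a\).

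\medskip
\textbf{Step 3: the target.}
We construct smooth convex-concave functions \(f_t\), equal to \(q\) near the boundary, with the following property. For each word \(a\) of length \(t\), the function \(F_a(\xi,\eta)=f_t(U_a\xi,V_a\eta)\) satisfies
\begin{equation}\label{eq:slack}
D^2_{\xi\xi}F_a\ge\tau_tI,\qquad D^2_{\eta\eta}F_a\le-\tau_tI\quad\text{on }Q\times Q,
\qquad\tau_t=(c_1r^2)^t,
\end{equation}
where \(c_1\) depends only on \(d\). We start from \(f_0=q\).

Let \(H(\theta)=\sqrt{\theta^2+L^{-4}}\). This function is convex, \(|H'|\le1\), and \(H''\ge L^2/3\) on \([-L^{-2},L^{-2}]\). Put
\[
H_{j,s}(z)=H\bigl(z_1-s\cdot z'/L-2\kappa j/L^2\bigr).
\]
Fix a nonnegative \(\chi\in C_c^\infty(Q)\) equal to one on \(Q/2\). For a word \(a\) of length \(t\), define \(W_a\in C_c^\infty(Q\times Q)\) on each pair of subcubes by
\[
W_a(o_i+\ell z,\ o_j+\ell\zeta)=c_0\ell^2\chi(z)\chi(\zeta)\bigl(H_{j,v_t}(z)-H_{i,u_t}(\zeta)\bigr).
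\]
In its second derivatives, every term without \(H''\) is bounded by \(Cc_0\). For \(c_0\) small, depending only on \(d\), we therefore have
\[
I+D^2_{\xi\xi}W_a\ge\tfrac12I+c_0\chi(z)\chi(\zeta)H''\,nn^\top,\qquad n=(1,-v_t/L),
\]
with \(H''\) evaluated at the argument defining \(H_{j,v_t}(z)\). The symmetric inequality holds for \(I-D^2_{\eta\eta}W_a\). Define \(f_{t+1}\) by adding \(\tau_tW_a\) to \(F_a\) in every cell of length \(t\). By \eqref{eq:slack}, it is convex-concave.

On the cell of a one-letter extension of \(a\), we have \(\chi(z)\chi(\zeta)=1\) and \(H''\ge L^2/3\). The image \(e\) of a vector \(\xi\) under \eqref{eq:lin}, with \(s=v_t\), satisfies \(|e|\ge r|\xi'|\) and \(n\cdot e=r\xi_1/L\). In the coordinates of the new cell, the Hessian form in the convex variable is thus at least
\[
\tau_tr^2\Bigl(\tfrac12|\xi'|^2+\tfrac{c_0}3\xi_1^2\Bigr).
\]
The concave variable is symmetric. This proves \eqref{eq:slack} at length \(t+1\), with \(c_1=\min\{1/2,c_0/3\}\).

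Now fix a nonzero \(\Theta_0\in C_c^\infty(Q/2)\), and set
\[
\Theta=\partial_1^d\Theta_0,\qquad\Phi=\Theta*\Theta,\qquad\varphi=\partial_1\Phi.
\]
These are nonzero functions in \(C_c^\infty(Q)\). To a continuous function \(h\) on \(X\times Y\), associate the matrix
\[
G(h)_{ab}=\iint_{Q\times Q}h(U_a\xi,V_b\eta)\,\varphi(\xi)\varphi(\eta)\,d\xi\,d\eta,\qquad a,b\in\mathcal A .
\]
In the cell of each \(a\in\mathcal A\), add \(\pm c\tau_k\varphi(\xi)\varphi(\eta)\) to \(f_k\), choosing the sign of \(G(f_k)_{aa}\), or either sign if this entry vanishes. Call the result \(f\). For small \(c\), it is convex-concave by \eqref{eq:slack}. It is smooth and equals \(q\) near the boundary, so \(f\in\mathcal S_d\). Moreover,
\begin{equation}\label{eq:diag}
|G(f)_{aa}|\ge c\tau_k\qquad(a\in\mathcal A).
\end{equation}

\medskip
\textbf{Step 4: almost orthogonality.}
We prove a Bessel inequality of the kind familiar for curvelets \cite{CD}. For \(\psi\in\{\Phi,\varphi\}\) and \(h\in L^2(\R^d)\),
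\begin{equation}\label{eq:bessel}
\sum_{a\in\mathcal A}\Bigl|\int h(U_a\xi)\psi(\xi)\,d\xi\Bigr|^2\le CJ^{-1}\|h\|_2^2 .
\end{equation}
Write \(\psi=\Theta*\tilde\Theta\), where \(\tilde\Theta\) is \(\Theta\) or \(\partial_1\Theta\). Put \(h_m(x)=\int h(x+D_m\zeta)\Theta(\zeta)\,d\zeta\). If \(U_a\) has linear part \(D_m\), the integral in \eqref{eq:bessel} equals \(\int_Qh_m(U_a\xi)\tilde\Theta(\xi)\,d\xi\). By the disjointness in Step 2, the words with a given \(m\) contribute at most \(CJ^{-1}\|h_m\|_2^2\).

By Plancherel's theorem, it remains to bound \(\sum_m|\widehat\Theta(D_m^\top\omega)|^2\) uniformly in \(\omega\). Here \(D_m^\top\omega=(\theta,r^k\omega'+\theta m)\), with \(\theta=\delta\omega_1\). The definition of \(\Theta\) gives
\[
|\widehat\Theta(\theta,\zeta)|^2\le C\min\{1,|\theta|^d\}(1+|\zeta|)^{-d},
\]
while for \(\theta\ne0\),
\[
\sum_{m\in\mathbb Z^{d-1}}(1+|\zeta+\theta m|)^{-d}\le C\max\{1,|\theta|^{1-d}\}.
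\]
This proves \eqref{eq:bessel}. The same inequality holds for the maps \(V_a\).

Apply \eqref{eq:bessel} in both variables. Taking \(\psi=\varphi\) gives the first inequality below. For smooth \(h\), integrating by parts in \(\xi_1,\eta_1\) and taking \(\psi=\Phi\) gives the second:
\begin{equation}\label{eq:two}
\|G(h)\|_\HS\le CJ^{-1}\|h\|_\infty,
\qquad
\|G(h)\|_\HS\le CJ^{-1}\delta^2\|\partial_{x_1}\partial_{y_1}h\|_{L^2(Q'\times Q')}.
\end{equation}
Here \(Q'=(1-\ell/2)Q\) contains all the plates. If \(h\) is convex-concave and bounded by \(C\) on \(X\times Y\), it is \(C_M\)-Lipschitz near the closure of \(Q'\times Q'\). Applying \eqref{eq:trace} and \eqref{eq:two} to its mollifications, we obtain
\begin{equation}\label{eq:hs}
\|G(h)\|_\HS\le C_MJ^{-1}\delta^2 .
\end{equation}

\medskip
\textbf{Step 5: the rank bounds.}
Let \(g\) have rank \(N\), with \(\|f-g\|_\infty\le c\tau_k\) for a sufficiently small \(c\). The matrix \(G(g)\) has rank at most \(N\), and it satisfies \eqref{eq:diag} with a smaller constant. The sum of the absolute diagonal entries of a matrix is at most its trace norm. This gives the standard rank estimate (compare \cite{Alon})
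\[
c\,\tau_k|\mathcal A|\le\sum_a|G(g)_{aa}|\le\sqrt N\,\|G(g)\|_\HS .
\]
Let \(\approx\) and \(\gtrsim\) denote comparison up to factors \(C_MC^k\). Then
\[
\tau_k\approx M^{-2(d+2)k},\qquad
\tau_k/\delta^2\approx M^{2dk},\qquad
|\mathcal A|\,J\approx M^{(2d^2+2d)k}M^{-(d^2+3d)k}=M^{d(d-1)k}.
\]
If \(g\) is convex-concave, \eqref{eq:hs} applies to \(g\), and
\[
\sqrt N\gtrsim|\mathcal A|\,J\,\tau_k/\delta^2\approx M^{d(d+1)k}.
\]
For arbitrary \(g\), apply \eqref{eq:hs} to \(f\) and the first bound in \eqref{eq:two} to \(g-f\). Then \(\|G(g)\|_\HS\le C_MJ^{-1}(\delta^2+\tau_k)\), and
\[
\sqrt N\gtrsim|\mathcal A|\,J\approx M^{d(d-1)k}.
\]
Given a small \(\eps\), take the largest \(k\) with \(\eps\le c\tau_k\). The least possible rank \(N\) for the corresponding target satisfies
\[
\liminf_{\eps\to0}\frac{\log N}{\log(1/\eps)}\ge\frac{2d(d\pm1)\log M-C}{2(d+2)\log M+C},
\]
with the plus sign for convex-concave approximants and the minus sign for arbitrary ones. Letting \(M\to\infty\) completes the proofs of Theorems~\ref{thm:sad} and~\ref{thm:free}.
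\end{proof}

\end{document}
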